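\documentclass[amsmath,amssymb]{revtex4}
\newtheorem{result}{Result}

\begin{document}

\title{Polarization, Turnout, and the Limits of Candidate Extremism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jones, Sirianni, and Fu showed that abstention and third parties can make two vote-maximizing candidates more polarized than their electorate. This article asks how large the effect can be in a pure Nash equilibrium, for an arbitrary density of voters on $[0,1]$. Let $d$ be the distance between the candidates, $A$ the distance between the means of the left and right halves of the electorate, and $\tau$ the fraction of the electorate that votes for the weaker candidate. When voters back the nearer candidate or neither, under any monotone rule of alienation and indifference, we prove that $\tau d\le\frac32A$ and that $\frac32$ is best possible. In the stochastic model of Jones et al.\ with pragmatism $P\ge1$, we prove that $\tau d\le9A$, which is optimal up to the constant. For their simplified model, with third parties at $0$ and $1$, we find the exact limits: $d\le\max\{A,4A-1\}$ for symmetric electorates and $d\le\max\{2A,6A-1\}$ in general. In that model, therefore, symmetric electorates have a tipping point at $A=1/3$ and asymmetric electorates have none. We also construct an electorate for which adding a centrist party to that model sends both candidates from near the median to near the extremes.
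\end{abstract}

\maketitle

\section{Introduction}

How much more divided than the public can two vote-seeking candidates be? In the classical spatial model they are not divided at all, since both stand with the median voter \cite{Hotelling,Downs}. It has long been known that abstention \cite{Hinich,Callander} and the threat of a third party \cite{Palfrey} can separate them.

Jones, Sirianni, and Fu \cite{JSF} found that the separation can exceed that of the voters. Their electorate is a mixture of two normal distributions, and their voters may stay home or defect to extreme third parties. When the two peaks are far enough apart, the candidates move outside them. They show this numerically for a stochastic model of voter choice, and they derive the threshold for a simplified deterministic model. They go on to suggest that there may be a tipping point past which voters and candidates follow each other outward, and that a centrist third party may be a remedy. It is natural to ask whether a different electorate could produce a larger effect, or produce it sooner.

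Later work has examined these mechanisms in more detail. B\"orgers et al.\ \cite{Borgers} show that candidate positions can jump as voters become more alienated. The closest analytical work is that of Wolf and Meir \cite{Wolf}, who study costly voting with general distributions of voters and costs. They show that with uniform costs every equilibrium has a fixed share of the electorate between the two platforms. For sufficiently even symmetric electorates the quartiles are then an equilibrium, so that polarization passes from voters to candidates one for one. Fixed extremists also appear in the earlier work of Ronayne \cite{Ronayne} on the existence of equilibrium. We are not aware of a bound on the ratio of candidate polarization to voter polarization that holds over all electorates in these models.

Our approach is to ask what an equilibrium reveals about the voters. If two candidates stand far apart and neither gains by moving, then their supporters must be spread out. We make this quantitative and then construct electorates that show the estimates are tight. The starting point is the familiar comparison of a competitor's market with the markets available elsewhere on the line \cite{Eaton,Cox}.

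We first bound candidate polarization for a broad class of deterministic voters, and then for the stochastic voters of Ref.~\cite{JSF}. We next find the exact limits in the simplified model, and use that model to test the proposed tipping point and the proposed remedy. All proofs are in the Appendix.

\section{Methods and Model}

\subsection{Polarization of the Electorate}

Voter positions $v\in[0,1]$ have an arbitrary probability density $f$, with distribution function $F$. The electorate is \emph{symmetric} if $f(v)=f(1-v)$. A general density need not have two peaks, so we measure polarization by the distance between the mean of the right half of the electorate and the mean of the left half. (Bonomi \cite{Bonomi} also compares electorates through their halves.) If $c$ is a median, this distance is
\begin{equation}\label{eq:A}
A=2\int_0^1|v-c|f(v)\,dv=2\int_0^1\min\{F(v),1-F(v)\}\,dv .
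\end{equation}
The electorate of Ref.~\cite{JSF} is an equal mixture of normal distributions with means $\frac12\pm\frac\alpha2$ and variance $\sigma^2$, restricted to $[0,1]$. There $A$ tends to the population split $\alpha$ as $\sigma\to0$.

\subsection{Voter Choice Rules}

The blue and red candidates stand at $b,r\in[0,1]$. We consider three descriptions of the voters.

In the \emph{stochastic model} of Ref.~\cite{JSF}, a voter at $v$ chooses blue, red, abstention, or a third party with probabilities proportional to
\begin{equation}
u_B=\frac1{|b-v|^P},\quad u_R=\frac1{|r-v|^P},\quad
u_A=Q\Big(1-\big||b-v|-|r-v|\big|\Big),\quad u_T=\frac1{v^R}+\frac1{(1-v)^R}.
\end{equation}
Here $P$ is pragmatism, $Q\ge0$ is the cost of voting, and $R$ is rebelliousness.

In their \emph{simplified model}, third parties are fixed at $0$ and $1$, and each voter chooses the nearest of the four parties. Parties at the same position share their votes equally.

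In the \emph{monotone model}, each voter supports either the nearer major candidate or neither of them. Her decision depends on the distance $n=\min\{|b-v|,|r-v|\}$ and the stake $s=\big||b-v|-|r-v|\big|$. We assume only that if she participates at $(n,s)$, then she also participates at every $(n',s')$ with $n'\le n$ and $s'\ge s$. Rules may vary measurably from voter to voter and may be correlated with position. If $b=r$, participants divide equally. This class includes the costly voters of Wolf and Meir \cite{Wolf}, who participate when $s$, less a nonnegative multiple of $n$, covers a personal cost.

A monotone rule is \emph{distance-only} if it ignores $s$. The alienation rule of Ref.~\cite{Borgers} is of this kind, with a random threshold for $n$. So is voting in the presence of fixed third parties, where the threshold is the distance to the nearest third party. (Half of the voters use a strict threshold, which reproduces even ties.) The simplified model is thus a special case.

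\subsection{Candidate Equilibrium}

Let $v_B$ and $v_R$ be the fractions of the whole electorate that vote for blue and red. An \emph{equilibrium} is a pure Nash equilibrium: neither candidate gains votes by moving to any other point of $[0,1]$. It is \emph{strict} if every move loses votes. We take $b\le r$ and write
\begin{equation}
d=r-b,\qquad \tau=\min\{v_B,v_R\},\qquad T=v_B+v_R .
\end{equation}
The candidates are more polarized than the electorate when $d>A$.

\section{Results}

\subsection{Candidate Polarization and Turnout}

However the voters are distributed, the ratio $d/A$ can be large only if one candidate receives few votes.

\begin{result}\label{res:mono}
Every equilibrium of the monotone model satisfies
\begin{equation}
\tau d\le\tfrac32A .
\end{equation}
If all rules are distance-only, then
\begin{equation}
\tau d\le A\qquad\text{and}\qquad Td\le3A .
\end{equation}
None of the three constants can be lowered, even among equilibria with $T=1$.
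\end{result}

The bounds are also sharp at lower turnout. Adding permanent nonvoters close to the median leaves the equilibria unchanged, and in the limit it multiplies $\tau$, $T$, and $A$ by the same factor.

\subsection{Stochastic Voters}

Stochastic voters sometimes choose the more distant candidate, so Result~\ref{res:mono} does not apply to them. A bound of the same form holds nonetheless.

\begin{result}\label{res:stoch}
In the stochastic model with $P\ge1$ and any $Q\ge0$ and $R$, every equilibrium satisfies
\begin{equation}
\tau d\le9A .
\end{equation}
For $P=2$, $R=1$, and any $\tau_0\in(0,\frac12)$, there are electorates, depending on $Q$, with equilibria such that $\tau\to\tau_0$ and $d/A\to1/(2\tau_0)$ as $Q\to\infty$.
\end{result}

The effect found in Ref.~\cite{JSF} can therefore be made arbitrarily large in their own model, and its greatest size is of order $1/\tau$.

\subsection{Exact Limits with Extreme Third Parties}

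In the simplified model we can determine, for each separation $d$, exactly how much voter polarization is needed to sustain it.

\begin{result}\label{res:exact}
Consider an equilibrium of the simplified model.

(a) If the electorate is symmetric, then $A\ge\min\{d,\frac{1+d}4\}$. Equivalently,
\begin{equation}\label{eq:sym}
d\le\max\{A,\,4A-1\}.
\end{equation}

(b) For any electorate, $A\ge\min\{\frac d2,\frac{1+d}6\}$. Equivalently,
\begin{equation}\label{eq:gen}
d\le\max\{2A,\,6A-1\}.
\end{equation}

(c) For every $d\in(0,1)$, each lower bound on $A$ is approached arbitrarily closely by electorates in its class that have a strict equilibrium with separation $d$.

(d) For fixed $\alpha\in(\frac14,\frac12)$ and $\sigma\to0$, the normal mixtures of Ref.~\cite{JSF} have equilibria with $d\to4\alpha-1$.
\end{result}

The threshold derived in Ref.~\cite{JSF} for candidates to pass the peaks is approximately $-\frac13+\frac23\sqrt{1+24\sigma^2\ln2}$, which tends to $\frac13$ as $\sigma\to0$. Parts (a) and (d) show that this example is asymptotically the best possible among symmetric electorates. No such electorate has $d>A$ when $A\le\frac13$, and for $\frac13<A<\frac12$ narrow normal peaks approach the largest possible $d$.

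Without symmetry the example can be improved. The ratio $d/A$ can be nearly $2$ in an electorate with arbitrarily small $A$. Since $d\le1$, its supremum is exactly $2$ over symmetric electorates and exactly $3$ over all electorates. The value $3$ is approached when one third of the voters are near the center and two thirds are near one extreme.

\subsection{The Tipping Point}

To test the suggestion that voters and candidates may follow each other outward, we repeat the election in the simplified model. In each round the candidates play an equilibrium with $b+r=1$. Every voter then moves a fixed fraction $\theta\in(0,1)$ of the way toward the nearer major candidate.

\begin{result}\label{res:tip}
If the initial electorate is symmetric and $A\le\frac13$, then $A$ never increases, for as long as such equilibria exist. For every $A_0\in(\frac13,\frac12)$ there is a symmetric electorate with $A=A_0$ and a sequence of such equilibria along which $A\to1$.
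\end{result}

\subsection{A Centrist Third Party}

Finally, we add a fixed party at $\frac12$ to the simplified model. This is the remedy proposed in Ref.~\cite{JSF}. It works for symmetric electorates with two peaks, but a small third peak can reverse it.

\begin{result}\label{res:center}
(a) Let $f$ be continuous and symmetric, strictly increasing on $[0,p]$, and strictly decreasing on $[p,\frac12]$, where $0<p<\frac12$. Suppose that $(b,1-b)$ with $b<\frac12$ is an equilibrium without the centrist. Then with the centrist there is an equilibrium with one candidate on each side of $\frac12$, and in every such equilibrium both candidates lie strictly between $b$ and $1-b$.

(b) For every $\varepsilon>0$ there is a symmetric three-peaked electorate that has equilibria both with and without the centrist, with the following properties. Without the centrist, every equilibrium has both candidates within $\varepsilon$ of $\frac12$. With the centrist, every equilibrium has $b\le\varepsilon$ and $r\ge1-\varepsilon$, and the centrist receives at most $\varepsilon$ of the vote.
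\end{result}

Adams and Merrill \cite{Adams} showed earlier that a small centrist party can make policy-seeking parties diverge. In part (b) the candidates care only about votes, and the change spans almost the whole spectrum.

\section{Discussion}

Abstention and third parties can make candidates more polarized than their voters, but in the models studied here the excess is limited by the support of the weaker candidate. Within that limit, the shape of the electorate matters. In the simplified model, the threshold of one third holds for every symmetric electorate and disappears without symmetry. The benefit of a centrist party also depends on shape. A small group of moderates may be all that holds the major candidates near the center, and a centrist who takes those voters releases them.

These conclusions have limits of their own. They concern pure Nash equilibria, which need not exist. They do not cover rest points of the adaptive dynamics in Ref.~\cite{JSF} that are only locally optimal. The bounds describe the worst case, and most of the electorates that approach them consist of narrow blocs. We do not claim that the constant $9$ is optimal, and we have not treated $P<1$. We also leave out primaries, which offer another route from a modestly polarized electorate to extreme candidates \cite{Welch}. It would be interesting to know whether similar bounds hold with primaries or for mixed equilibria.

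\appendix

\section{Derivation of the Bounds and Extremal Electorates}

All bounds are trivial when $d=0$, so we assume $b<r$. Write $m=(b+r)/2$ and $h=d/2$. The \emph{mass} of a set of voters is its fraction of the electorate. A \emph{bloc} is a group spread uniformly over an interval, and $\eta>0$ is always sufficiently small.

\subsection{Monotone Voters (Result~\ref{res:mono})}

Let $G_B(y)$ be the mass of blue's voters to the left of $m-y$, and $G_R(y)$ the mass of red's voters to the right of $m+y$. Define
\[
K(y)=\min\{G_B(y),\tau\}+\min\{G_R(y),\tau\}.
\]
All of red's voters lie to the right of $m$, so $F(m-y)\ge G_B(y)$ and $1-F(m-y)\ge\tau$. The mirror inequalities hold at $m+y$. Equation~\eqref{eq:A} therefore gives
\begin{equation}\label{eq:K}
\frac A2\ge\int_0^hK(y)\,dy .
\end{equation}

Suppose that blue moves to $b+2t$, where $0<t<h$. A blue voter to the right of $b+t$ now has a smaller distance and a larger stake, so she stays with blue. Hence blue loses at most $G_B(h-t)$. A red voter at $m+z$, with $0<z<t$, is now nearer to blue than to red, so her distance $n$ falls. Her stake changes from $2z$ to
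\begin{equation}\label{eq:stake}
\min\{2(h-t),\,2(t-z)\}.
\end{equation}

For general monotone rules, take $t=2y$ with $0<y<h/3$. If $z\le y$, then \eqref{eq:stake} is at least $2z$, and the voter switches to blue. Blue thus gains at least $v_R-G_R(y)$. In equilibrium the gain cannot exceed the loss, so
\[
G_R(y)+G_B(h-2y)\ge\tau .
\]
This remains true when each term is capped at $\tau$, and it also holds with the colors exchanged. Adding the two versions gives $K(y)+K(h-2y)\ge2\tau$. Integrating over $0<y<h/3$,
\[
\int_0^{h/3}K+\frac12\int_{h/3}^hK\ge\frac{\tau d}3 .
\]
By \eqref{eq:K}, $\tau d\le\frac32A$.

For distance-only rules, every red voter with $z<t$ switches. Taking $t=y$ gives $K(y)+K(h-y)\ge2\tau$ for $0<y<h$, and integration gives $\tau d\le A$. Also, by standing just to one side of $r$, blue takes in the limit all of red's voters on that side. Hence $v_R\le2v_B$, which is the half-market argument of Refs.~\cite{Eaton,Cox}. Likewise $v_B\le2v_R$, so $T\le3\tau$ and $Td\le3A$.

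To see that $\frac32$ is sharp, let $b,r=(1\mp d)/2$, and let every voter participate exactly when $s\ge d/3$. Put half of the voters in a bloc on $[\frac12+\frac d6+\eta,\frac12+\frac d6+2\eta]$ and half in its mirror image. Every stake exceeds $d/3$, so each candidate wins one bloc. Every voter is less than $d/3$ from her candidate, so the rival can never offer her a sufficient stake. This is an equilibrium with $\tau=\frac12$ and $A=\frac d3+3\eta$.

The other two constants are approached by Example 3 below and by Example 4 with $d\to1$. All of these equilibria have $T=1$.

\subsection{Stochastic Voters (Result~\ref{res:stoch})}

\subsubsection{The bound}

Let $c$ be a median. Reflecting if necessary, assume that $D=|b-c|\ge E=|r-c|$. Then $d\le D+E$. For a voter at $v\notin\{0,1,b,r,c\}$, write $\rho=|v-c|$, and let $n\le N$ be her distances to the two candidates. Let $p_B,p_R$ be her probabilities of voting blue and red, and let $w=u_A+u_T$.

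We test the move of blue to $c$. After the move, blue has utility $u'=\rho^{-P}$, the weight $w$ becomes $w'$, and the probability of a blue vote is $p'=u'/(u'+u_R+w')$. In equilibrium $\int p'f\le v_B$. Since $N\le1$, we have $1-(N-n)\ge n/N$. The abstention utility is therefore at least $Qn/N$ before the move and at most $Q$ after it, so
\begin{equation}\label{eq:w}
u_R+w'\le\frac Nn\,(u_R+w).
\end{equation}

\emph{Case 1: $D\ge2E$.} We claim that
\begin{equation}\label{eq:case1}
2p_B-p'\le\frac{4\rho}{D-E}.
\end{equation}
This is trivial if $\rho\ge(D-E)/2$. Otherwise $|r-v|<(D+E)/2<|b-v|$, so $N=|b-v|$ and $z=\rho/N<1$. The original odds of a blue vote are $k=u_B/(u_R+w)$, and $k\le(n/N)^P\le n/N\le1$. We have $u'=u_Bz^{-P}\ge u_B/z$, so by \eqref{eq:w} the new odds are at least $kn/(Nz)\ge k^2/z$. Hence
\[
2p_B-p'\le\frac{2k}{1+k}-\frac{k^2}{z+k^2}\le z .
\]
The last inequality is equivalent to
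\[
(1+k)z^2-k(1-k)(2+k)z+k^2(1-k)\ge0,
\]
which holds because the discriminant is $-k^3(1-k)(4+3k+k^2)\le0$. As $z\le2\rho/(D+E)$, this proves \eqref{eq:case1}.

Integrating \eqref{eq:case1} against $f$ gives $v_B\le2A/(D-E)$. Since $d\le D+E\le3(D-E)$, we obtain $v_Bd\le6A$.

\emph{Case 2: $D<2E$.} We claim that
\begin{equation}\label{eq:case2}
p_B+p_R-p'\le\frac{6\rho}E .
\end{equation}
This is trivial if $\rho\ge E/6$. Otherwise $n\ge5E/6>\rho$ and $n+N\le10E/3$. Put $S=p_B+p_R\le1$. Using \eqref{eq:w} and $P\ge1$,
\[
S-p'\le S(1-p')\le S\,\frac{u_R+w'}{u'}\le\frac Nn\,\frac{u_B+u_R}{u'}
\le\frac Nn\Big(\frac\rho n+\frac\rho N\Big)=\frac{\rho(N+n)}{n^2}\le\frac{24\rho}{5E}.
\]
Integrating \eqref{eq:case2} gives $v_R\le3A/E$. Since $d<3E$, we obtain $v_Rd\le9A$.

\subsubsection{The example}

Let $P=2$, $R=1$, and $Q\to\infty$. Put $\omega=Q^{-2/3}$ and $\delta=Q^{-1/2}/10$. Place two blocs of mass $\tau_0$ and half-width $\omega$ at $\frac14$ and $\frac34$. Place the remaining voters in a bloc of half-width $Q^{-1/4}$ at $\frac25$. Then $A\to\tau_0$.

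First restrict blue to within $\delta$ of $\frac14$ and red to within $\delta$ of $\frac34$. We discuss blue, as the same estimates apply to red. At position $x$, blue wins a voter $v$ with probability
\[
p=\frac1{1+\psi},\qquad\psi=(x-v)^2W,\qquad W=u_R+u_A+u_T,
\]
so that $p_x=-\psi_x/(1+\psi)^2$ and $p_{xx}=[2\psi_x^2-\psi_{xx}(1+\psi)]/(1+\psi)^3$.

On blue's own bloc, $\psi=M(x-v)^2+Q|x-v|^3$, where $M=(\frac12+o(1))Q$ does not depend on $x$. For large $Q$ we have $|x-v|\le Q^{-1/2}/9$. Thus $\psi\le1/100$, $\psi_x^2\le Q/80$, and $\psi_{xx}=(1+o(1))Q$, which give $p_{xx}\le-Q/2$.

On the other two blocs, $|x-v|\ge\frac1{10}$, and $W$ is affine in $x$ with $|W_x|=Q$ and $W\ge Q/3$. Hence $\psi_x/\psi$ and $\psi_{xx}/\psi$ are bounded, and so are $p_x$ and $p_{xx}$. It follows that blue's vote is concave in $x$ for large $Q$.

A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure equilibrium \cite{Rosen}. Let $(b,r)$ be one for the restricted game. At $x=\frac14\pm\frac\omega2$, blue's own bloc contributes $\mp(\frac12+o(1))\tau_0Q\omega$ to the derivative of its vote, and this dominates the bounded contribution of the others. Each candidate therefore lies in the middle half of its own bloc. Consequently $d\to\frac12$, and $v_B,v_R\to\tau_0$ because $Q\omega^2\to0$.

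It remains to rule out a move to any $x$ with $|x-\frac14|>\delta$. We have $u_A\ge Q(1-|x-r|)\ge Q/5$, so $p\le1/(1+Q(x-v)^2/5)$. The middle bloc thus contributes $O(Q^{-1/4})$, and the outer bloc farther from $x$ contributes $o(1)$. On blue's own bloc $|x-v|\ge\delta/2$, so $p\le2000/2001$. At least a quarter of red's bloc lies on the opposite side of $r$ from $x$, where $p\le\frac12$, so blue wins at most $\frac78$ of that bloc. The move yields at most $\frac{2000}{2001}\tau_0+o(1)$. Hence $(b,r)$ is an equilibrium of the full game for large $Q$, and $d/A\to1/(2\tau_0)$.

\subsection{The Simplified Model (Result~\ref{res:exact})}

\subsubsection{Equilibrium conditions}

Blue at $x\in(0,r)$ wins $[\frac x2,\frac{x+r}2]$, and blue at $x\in(r,1)$ wins $[\frac{r+x}2,\frac{x+1}2]$. Call an interval a \emph{blue window} if it lies in $[0,r]$ and has length $r/2$, or lies in $[r,1]$ and has length $(1-r)/2$. Blue can obtain the mass of any blue window, at least as a limit. A tie yields the average of two such masses or a fraction of one. Red windows are defined in the same way from $[0,b]$ and $[b,1]$.

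Four blue windows cover $[0,1]$, so $v_B>0$ in equilibrium. It follows that $b>0$, since at $0$ blue receives only half of a window. Likewise $r<1$. A pair $0<b<r<1$ is an equilibrium exactly when no blue window has mass above $v_B$ and no red window has mass above $v_R$. The intervals that the candidates actually win have lengths
\begin{equation}
\ell_B=\frac r2\ge\frac d2,\qquad\ell_R=\frac{1-b}2\ge\frac d2,\qquad\ell_B+\ell_R=\frac{1+d}2 .
\end{equation}

Let $q(u)=\inf\{v:F(v)\ge u\}$ be the position of the voter of rank $u$, so that $A/2=\int_0^1|q(u)-c|\,du$. A pair of ranks $u<u'$ contributes at least its \emph{width} $q(u')-q(u)$ to the integrand. If ranks are paired by translations and none is used twice, then $A/2$ is at least the integral of the widths.

Put $\phi=F(r)$ and $\lambda=\min\{\ell_R,d\}\ge d/2$. We ignore the countably many $u'$ at which $q$ is discontinuous. In equilibrium,
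\begin{align}
u'-u\ge v_B\ \text{ and }\ u'<\phi\quad&\Longrightarrow\quad q(u')-q(u)\ge\ell_B,\label{eq:wB}\\
u'-u\ge v_R\ \text{ and }\ u'>\phi\quad&\Longrightarrow\quad q(u')-q(u)\ge\lambda .\label{eq:wR}
\end{align}
Indeed, if \eqref{eq:wB} failed, increasing $u'$ slightly would give an interval of mass above $v_B$ inside a blue window. The same argument with red windows proves \eqref{eq:wR} when $q(u)\ge b$. When $q(u)<b$, the interval $[q(u),q(u')]$ contains $[b,r]$.

\subsubsection{Symmetric electorates}

We first show that \emph{in a symmetric electorate, no candidate receives more than $\frac12$ in equilibrium}. Let $J=[\frac12,\frac{1+r}2]$. If $r\le\frac12$, then $J$ lies in the blue window $[r,\frac{1+r}2]$. If $r>\frac12$, then the mirror image of $J$ is a blue window. In both cases $v_B\ge F(\frac{1+r}2)-\frac12$. Since $v_B+v_R\le F(\frac{1+r}2)$, we get $v_R\le\frac12$. By reflection, $v_B\le\frac12$.

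Now reflect so that $r\le1-b$, which gives $\ell_R\ge(1+d)/4$. Consider an interval of mass above $\frac12$. If it or its mirror image lies in $[b,1]$, then its length exceeds $\ell_R$, because no red window has that much mass. Otherwise it contains $[b,1-b]$ and has length at least $d$. Almost every pair $(u,u+\frac12)$ therefore has width at least $\min\{d,(1+d)/4\}$. Integrating over $0<u<\frac12$ proves part (a).

\subsubsection{General electorates}

Reflect so that $v_R\ge v_B$. If $v_R\le\frac12$, then \eqref{eq:wB} and \eqref{eq:wR} show that almost every pair $(u,u+\frac12)$ has width at least $d/2$. Hence $A\ge d/2$.

Suppose that $v_R>\frac12$. Put $\beta=1-v_R\ge v_B$ and $\gamma=v_R-\beta=1-2\beta$. Two blue windows cover $[0,r]$, so $\phi\le2v_B$. The interval $[r,\frac{1+r}2]$ is also a blue window, so $v_B+v_R\le\phi+v_B$. Thus
\begin{equation}
v_R\le\phi\le2\beta,\qquad0<\gamma\le\beta .
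\end{equation}
We pair the ranks $u\in(0,\beta)$ with higher ranks in two ways.

In the first pairing, $u$ is matched with $u+v_R$. Almost every width is at least $d/2$. The pairs with $u+v_R>\phi$ have measure $1-\phi\ge\gamma$ and width at least $\lambda$.

In the second pairing, $u<\phi-\beta$ is matched with $u+\beta$, and $u>\phi-\beta$ is matched with $u+v_R$. The partners fill the disjoint intervals $(\beta,\phi)$ and $(\phi+\gamma,1)$. Pairs of the first kind have measure $\phi-\beta\ge\gamma$ and width at least $\ell_B$. The others have width at least $d/2$.

Let $g=\max\{\ell_B,\lambda\}\ge\min\{d,(1+d)/4\}$. The better of the two pairings gives $A/2\ge(\beta-\gamma)d/2+\gamma g$, that is,
\begin{equation}
A\ge2(\beta-\gamma)\cdot\frac d2+3\gamma\cdot\frac{2g}3 .
\end{equation}
The weights $2(\beta-\gamma)$ and $3\gamma$ are nonnegative and sum to one. Hence $A\ge\min\{\frac d2,\frac{2g}3\}\ge\min\{\frac d2,\frac{1+d}6\}$, which proves part (b).

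\subsubsection{Extremal electorates}

We use one observation repeatedly. If a bloc is translated by $\ell$ to form a second, disjoint bloc of the same mass, then an interval of length at most $\ell$ captures no more from the two together than the mass of one. Fix $d\in(0,1)$ and put $\ell=(1+d)/4$. Except in Example 3, we take $b,r=(1\mp d)/2$, so that every window has length at most $\ell=r/2$.

\emph{Example 1.} Put blocs of mass $\frac12$ on $[b-\eta,b]$ and $[r,r+\eta]$. Each candidate wins $\frac12$, and there is only $\frac12$ on either side of the rival. Here $A=d+\eta$.

\emph{Example 2.} Put blocs of mass $\frac12$ and width $\eta$ at $\frac12\pm\frac\ell2$. Each candidate wins one bloc, and no window holds more. Here $A=(1+d)/4$.

\emph{Example 3.} Let $r=1-4\eta$ and $b=r-d$. Put blocs of mass $\frac12$ on $[m-\eta,m]$ and $[1-3\eta,1-2\eta]$. Each candidate wins one bloc. Blue cannot improve, since $r$ separates the blocs. Red cannot improve, since $[0,b]$ is empty and the blocs are translates by $\ell_R$. Here $A=\ell_R=\frac d2+2\eta$.

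\emph{Example 4.} Put blocs of mass $\frac13$ on $[\frac r2-\eta,\frac r2]$, $[r-\eta,r]$, and $[r,r+\eta]$. Blue wins the first and red wins the other two. The first two are translates by $\ell$, so any window captures at most $\frac13$ from them. Red therefore cannot exceed $\frac23$, and blue cannot exceed $\frac13$ on either side of $r$. As $\eta\to0$, $A\to2\ell/3=(1+d)/6$.

These examples cover all four branches of the bounds. To make them strict, consider the auxiliary density proportional to
\[
2\ \text{ on }[\tfrac b2,\tfrac b2+\eta],\qquad1\ \text{ on }[m-\eta,m+\eta],\qquad2\ \text{ on }[\tfrac{1+r}2-\eta,\tfrac{1+r}2].
\]
Before normalization, blue wins $3\eta$. Sliding blue's window left loses votes and gains none. Sliding it right by $t\le h$ loses at least $2\min\{t,\eta\}$ and gains $\min\{t,\eta\}$. A window in $[r,1]$ holds at most $2\eta$. The same holds for red, so $(b,r)$ is strict for this density. Votes are linear in $f$, so mixing in an arbitrarily small amount of it makes each example strict. The change in $A$ is arbitrarily small, and Examples 1 and 2 remain symmetric. This proves part (c).

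\subsubsection{Normal mixtures}

In the coordinate $y=v-\frac12$, the density of Ref.~\cite{JSF} is proportional to $\tilde f(y)=e^{-y^2/(2\sigma^2)}\cosh(\alpha y/(2\sigma^2))$, which we extend to the whole line. Since $e^z/2\le\cosh z<e^z$ for $z>0$, we have $\tilde f(\alpha)<\tilde f(0)$, while $\tilde f(y)>\tilde f(0)$ for any fixed $y\in(0,\alpha)$ once $\sigma$ is small. There is therefore a solution $\ell$ of $\tilde f(\ell)=\tilde f(0)$ with $\ell\to\alpha$. This equation is the necessary condition found in Ref.~\cite{JSF}, and we check that it gives a global optimum.

Let $H(t)=\int_{t-\ell}^t\tilde f$. Then $H'(t)$ is $e^{-t^2/(2\sigma^2)}$ times a nonzero combination of four real exponentials. By Rolle's theorem it has at most three zeros, counted with multiplicity. These are $0$, $\ell/2$, and $\ell$, so all are simple. As $H$ is positive and vanishes at infinity, they are a maximum, a minimum, and a maximum, and $H(0)=H(\ell)$. Thus $[-\ell,0]$ and $[0,\ell]$ have the greatest mass of any interval of length at most $\ell$. They are the intervals won by $b,r=(1\mp d)/2$ with $d=4\ell-1$, which proves part (d).

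\subsection{Repeated Elections (Result~\ref{res:tip})}

When $b+r=1$, the electorate stays symmetric and no voter crosses $\frac12$. One round therefore changes $A$ to $(1-\theta)A+\theta d$. If $A\le\frac13$, then $d\le A$ by \eqref{eq:sym}, and the first claim follows by induction.

For the second claim, start from Example 2 with $\ell=A_0$. After each round the electorate still consists of two equal blocs at distance $A$. While $A<\frac12$, play the equilibrium $d=4A-1$. This multiplies $A-\frac13$ by $1+3\theta$, so eventually $A\ge\frac12$. From then on every window is shorter than $A$, so $(b,1-b)$ is an equilibrium for all sufficiently small $b>0$. Choosing these with $d\ge A$ and $b\to0$ gives $A\to1$.

\subsection{The Centrist Party (Result~\ref{res:center})}

With the centrist present, an untied candidate wins an interval of length at most $\frac14$ inside one half of $[0,1]$. A tied candidate receives at most the average mass of two such intervals. A candidate alone at $x\in(0,\frac12)$ wins $[\frac x2,\frac x2+\frac14]$.

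For part (a), equilibrium without the centrist requires $f(b/2)=f(\frac12)$. By the shape of $f$, it follows that $f\le f(\frac12)$ on $[0,\frac b2]$ and $f>f(\frac12)$ on $(\frac b2,\frac12)$. With the centrist, and with red in the right half, blue's vote has derivative $\frac12[f(\frac x2+\frac14)-f(\frac x2)]$. This is positive for $0<x\le b$. It is negative near $x=\frac12$, because $f(\frac14)>f(\frac12)$. Blue's maximum over the left half is thus attained, and only at points $x^*\in(b,\frac12)$. The mirror statement holds for red. By symmetry, no interval of length $\frac14$ in either half holds more than blue wins at $x^*$, so $(x^*,1-x^*)$ is an equilibrium.

For part (b), let $0<\delta<\min\{\frac1{20},\frac\varepsilon4\}$. The left half of the electorate consists of three blocs,
\[
\text{mass }\delta\text{ on }[\delta,\tfrac14-\delta],\qquad
\text{mass }\tfrac12-3\delta\text{ on }[\tfrac14-\delta,\tfrac14-\tfrac\delta2],\qquad
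\text{mass }2\delta\text{ on }[\tfrac12-\tfrac\delta2,\tfrac12],
\]
and the right half is their mirror image. The density has three flat peaks, near $\frac14$, $\frac12$, and $\frac34$.

Without the centrist, take $b,r=\frac12\mp2\delta$. Blue wins $[\frac14-\delta,\frac12]$, which has mass $\frac12-\delta$. Write $j=\min\{2t/\delta,1\}$. Sliding this window right by $t\le2\delta$ loses $(\frac12-3\delta)j$ and gains $2\delta j$. Sliding it left by $t$ loses at least $2\delta j$ and gains at most $\delta j$. The whole of $[r,1]$ has mass $\frac12-2\delta$. Hence this pair is an equilibrium.

If some equilibrium had $r\ge\frac12+3\delta$, a blue window would contain $[\frac14-\delta,\frac12+\frac\delta2]$, which has mass $\frac12+\delta$. This is impossible, since no candidate receives more than $\frac12$ in an equilibrium of a symmetric electorate (trivially so when $b=r$). By reflection, every equilibrium has both candidates within $3\delta$ of $\frac12$.

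Now add the centrist. Call $[\delta,\frac14-\frac\delta2]$ and its mirror image the \emph{flanks}. Each has mass $\frac12-2\delta$, and a gap of length $\frac14$ separates it from the central voters. A tied candidate receives at most $\frac14$. A candidate therefore receives at most $\frac12-2\delta$, with equality only by winning a whole flank, and this requires standing within $2\delta$ of an endpoint. Whatever the rival does, at least one of the positions $2\delta$ and $1-2\delta$ wins a whole flank. So $(2\delta,1-2\delta)$ is an equilibrium, and in every equilibrium the candidates win opposite flanks. Then $b\le2\delta$, $r\ge1-2\delta$, and the centrist receives at most $4\delta$.

\end{document}
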